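# Nonparametric estimation at the origin under multiplicative measurement errors of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonparametric regression on a covariate that is observed with a multiplicative measurement error. The error distribution is unknown, and there are no replicates, instruments or auxiliary samples. The regression function is then not identifiable, but we show that its value at the origin is, provided that the design density is positive there. We construct a single estimator of this value that converges at a polynomial rate for every error distribution. Under a moment condition and a bound on the mass of the errors near zero, the same estimator is shown to be rate-optimal, logarithmic factors included. The minimax rate exceeds the one for known errors only by an explicit power of $\ln n$. This loss occurs even in arbitrarily small neighborhoods of a known error distribution. The least favorable models are built from Golay–Rudin–Shapiro polynomials.

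## 1. Introduction

**Problem formulation and background.** Suppose that we observe independent copies $(Y_i,Z_i)$, $i=1,\dots,n$, of a pair $(Y,Z)$, where
$$
Y=X\eta,\qquad \mathbb E[Z\mid X=x]=m(x). \tag{1.1}
$$
The covariate $X>0$ has density $f$. The error $\eta>0$ is independent of $(X,Z)$ and has distribution $G$. All of $f$, $m$ and $G$ are unknown, and we wish to estimate
$$
\theta:=m(0).
$$
If $X$ is an exposure and $Z$ indicates a disease, then $\theta$ is the baseline risk and $1-\theta/\mathbb EZ$ is the attributable fraction. If $Z$ labels two populations measured by the same instrument, then $\theta$ determines the ratio of their densities at zero.

Belomestny & Goldenshluger [1] studied pointwise estimation of $f$ from $Y_1,\dots,Y_n$ when $G$ has a known density $g$. They discovered that the origin is exceptional. At a point $x_0>0$ the rate is governed by the decay of the Mellin transform of $g$, and it can be logarithmic. At zero the rate is polynomial and reflects only the behavior of $g$ near zero. Their estimator nevertheless divides by the Mellin transform of $g$, so it requires the whole error distribution. It is natural to ask how much of this knowledge is really needed.

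Brenner Miguel, Comte & Johannes [2, 3] treat global risks and linear functionals, again with known $g$. Brenner Miguel, Johannes & Siebel [4] allow $g$ to be unknown and learn it from an additional sample of errors; see also Johannes & Siebel [9] for linear functionals. The classical rates for regression with additive errors in the covariate, due to Fan & Truong [5], also presuppose a known error distribution.

The closest results without side information concern additive errors. Schennach & Hu [13] prove identifiability when $Z-m(X)$ is independent of $X$, which excludes binary and heteroscedastic responses. Gassiat, Le Corff & Lehéricy [7] require independent noise components and a signal with lighter than Gaussian tails, and their rates for the signal density are logarithmic. Taking logarithms in (1.1) does not bring these results to bear. The origin is sent to $-\infty$, the left tail of $\ln X$ is exponential when $f(0)>0$, and (1.1) restricts only a conditional mean.

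Nor can the errors be ignored. If $g(t)=(1-p)t^{-p}$ on $(0,1)$ with $0<p<1$, then
$$
\lim_{y\to0}\mathbb E[Z\mid Y\le y]=\frac{\mathbb E[m(X)X^{p-1}]}{\mathbb E[X^{p-1}]},
$$
so local averaging is inconsistent. For uniform errors its bias is typically of order $1/\ln(1/y)$.

Let $\Sigma$ be the class of distributions of $(X,Z)$ defined in Section 2. It requires smoothness of order $\beta$ at zero and $f(0)\ge a>0$. For a set $\mathscr G$ of error distributions put
$$
\mathcal R_n[\hat\theta;\mathscr G]:=\sup_{G\in\mathscr G}\ \sup_{\Sigma}\ \big[\mathbb E|\hat\theta-\theta|^2\big]^{1/2},
\qquad
\mathcal R_n^*[\mathscr G]:=\inf_{\hat\theta}\mathcal R_n[\hat\theta;\mathscr G].
$$
Thus $\mathcal R_n^*[\{G\}]$ is the minimax risk when $G$ is known.

**Main contributions.** First, we show that no knowledge of $G$ is needed. The value $\theta$ is identifiable, and one estimator $\hat\theta_n$ converges to it at a polynomial rate for *every* distribution $G$ on $(0,\infty)$. The same construction yields confidence intervals whose coverage is uniform over all $G$.

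Second, we find the exact order of the minimax risk. Suppose that $\mathbb E\eta^{\beta+2}$ is bounded and that $\mathbb E\min(1,y/\eta)\lesssim y^{1-p}\ln^q(e/y)$ for $y\le 1$. The minimax rates for known and for unknown errors are, respectively,
$$
\psi_n:=\Big(\frac{\ln^q n}{n}\Big)^{\frac{\beta}{2\beta+1+p}}
\qquad\text{and}\qquad
\phi_n:=\psi_n\,(\ln n)^{\frac{1+p}{2\beta+1+p}} . \tag{1.2}
$$
The rate $\psi_n$ is the one found in [1] for $f(0)$. The estimator $\hat\theta_n$ attains $\phi_n$ without using $p$ or $q$. The errors need not have a density, and their Mellin transform may have zeros and decay at any rate.

Third, we determine when the logarithmic loss disappears. Over classes with bounded $\mathbb E\eta^{-s}$, $s\ge1$, it is present if and only if $s<\beta+1$.

Several ingredients have precedents. Eliminating a common unknown factor by cross-multiplication is the cross-relation method of blind channel identification (Xu et al. [15]), and it also underlies the contrast in [7]. Pairs of kernels linked by the Mellin transform are taken from [1]. Analytic continuation from low frequencies was used for deconvolution by Meister [10] and in [7]. The complementary polynomials in the lower bound are due to Golay [8], Shapiro and Rudin [11].

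**Organization of the paper.** Section 2 contains notation and the identifiability theorem. The estimator is constructed in Section 3, and optimal rates are the subject of Section 4. Section 5 proves the theorems and Section 6 proves the lemmas.

## 2. Preliminaries

Throughout, $\beta>0$ is fixed and $\ell$ is the largest integer strictly less than $\beta$.

**The Mellin transform.** For functions on $(0,\infty)$ write
$$
\widetilde v(z)=\int_0^\infty x^{z-1}v(x)\,dx,\qquad [v\star w](x)=\int_0^\infty v(t)\,w(x/t)\,\frac{dt}{t}.
$$
Let $\Phi$ be analytic on a closed vertical strip and decay there faster than any power of $|\operatorname{Im}z|$. Then $v(x)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}x^{-z}\Phi(z)\,dz$ is the same for all lines $\operatorname{Re}z=c$ in the strip, $\widetilde v=\Phi$ in the interior, and
$$
|v(x)|+|xv'(x)|\le \frac{x^{-c}}{2\pi}\int_{-\infty}^\infty(1+|c+i\omega|)\,|\Phi(c+i\omega)|\,d\omega . \tag{2.1}
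$$
Define the polynomial
$$
\Pi(z):=(1-z)\prod_{k=1}^{\ell}\Big(\frac{k+1-z}{k}\Big)^2 .
$$
Suppose that $\widetilde K=\Pi E$ in an open strip containing $[1,\ell+1]$, where $E$ is analytic and $E(1)=1$. Evaluating $\widetilde K$ and $\widetilde K'$ at $z=k+1$ gives
$$
\int_0^\infty x^kK(x)\,dx=0,\qquad \int_0^\infty x^k\ln(1/x)K(x)\,dx=\mathbf 1\{k=0\},\qquad k=0,\dots,\ell. \tag{2.2}
$$
We also put $M(z):=\mathbb E\eta^{-z}$. This equals $\widetilde g(1-z)$ when $G$ has a density $g$.

**Functional classes.** Let $u:=mf$, and fix $A>0$ and $a>0$.

**Definition 1.** A function $v$ belongs to $\mathscr H(A,\beta)$ if $\int_0^\infty|v|\le1$ and there are $v_0,\dots,v_\ell\in[-A,A]$ such that
$$
\Big|v(x)-\sum_{k=0}^\ell v_kx^k\Big|\le Ax^\beta,\qquad 0<x\le1 .
$$
We write $v(0):=v_0$. Let $\mathscr P$ be the set of pairs $(\bar f,\bar u)$ of functions in $\mathscr H(A,\beta)$ such that $\bar f$ is a probability density, $|\bar u|\le\bar f$ and $\bar f(0)\ge a$. Let $\Sigma$ be the set of distributions of $(X,Z)$ with $(f,u)\in\mathscr P$ and $\mathbb E[Z^2\mid X]\le1$.

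The set $\mathscr P$ is convex. For a pair in $\mathscr P$ we write $\bar\theta:=\bar u(0)/\bar f(0)\in[-1,1]$. In particular, $\theta=u(0)/f(0)$.

**Identifiability.** Let $F_0(y):=\mathbb P(Y\le y)$ and $F_1(y):=\mathbb E[Z\mathbf 1\{Y\le y\}]$. For a candidate pair $(\bar f,\bar u)\in\mathscr P$ define
$$
T_{\bar f,\bar u}(y):=\int_0^\infty\big[\bar u(x)F_0(y/x)-\bar f(x)F_1(y/x)\big]\,dx,\qquad y>0. \tag{2.3}
$$
This function depends on the model only through the distribution of $(Y,Z)$. We have $F_0(y)=\int f(x)\mathbb P(x\eta\le y)\,dx$ and $F_1(y)=\int u(x)\mathbb P(x\eta\le y)\,dx$, so by Fubini's theorem
$$
T_{\bar f,\bar u}(y)=\int_0^\infty d(x)\,\mathbb P(x\eta\le y)\,dx,\qquad d:=\bar u\star f-\bar f\star u,\qquad \|d\|_1\le2. \tag{2.4}
$$
Since $\star$ is commutative, $T_{f,u}\equiv0$ whatever $G$ is. The next lemma shows that a wrong value $\bar\theta$ produces a logarithmic singularity of $d$.

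**Lemma 1.** *Let $(f,u),(\bar f,\bar u)\in\mathscr P$. Then*
$$
d(x)=\sum_{k=0}^\ell\big[\alpha_k\ln(1/x)+\alpha_k'\big]x^k+r(x),\qquad \alpha_0=f(0)\bar f(0)(\bar\theta-\theta),
$$
*where $|r(x)|\le Cx^\beta\ln(e/x)$ for $x\le1$, and $|r(x)|\le|d(x)|+Cx^\ell(1+\ln x)$ for $x>1$. The constant $C$ depends on $A$ and $\beta$ only.*

**Theorem 1.** *For every distribution $G$ on $(0,\infty)$ there are $\delta\in(0,1]$ and $C<\infty$ such that, for every model in $\Sigma$ and every $(\bar f,\bar u)\in\mathscr P$,*
$$
|\bar\theta-\theta|\le C\,\|T_{\bar f,\bar u}\|_\infty^{\delta}.
$$
*In particular, if two models in $\Sigma$, with arbitrary and possibly different error distributions, generate the same distribution of $(Y,Z)$, then they have the same $\theta$.*

**Remark 1.**

(i) Neither $f(0)$ nor $m(x_0)$ with $x_0>0$ is identifiable, even if $\mathbb E\eta=1$ is imposed. Let $\eta$ take the values $\frac12$ and $\frac32$ with equal probabilities, and replace $(X,\eta)$ by $(X\eta,1)$. The data are unchanged, whereas $f(0)$ is multiplied by $\frac43$ and $m(x_0)$ becomes a weighted mean of $m(2x_0)$ and $m(2x_0/3)$.

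(ii) The condition $f(0)>0$ cannot be dropped. Let $f(x)=2x$ and $m(x)=x$ on $(0,1)$, and let $\eta$ be uniform on $(0,1)$. The same replacement gives the regression function $(1+x)/2$.

(iii) Signed variables are covered by passing to $|Y|=|X||\eta|$. If $X$ is signed and $\eta>0$, the choice $Z=\mathbf 1\{Y>0\}$ gives $\theta=f(0+)/[f(0+)+f(0-)]$. Thus in the model of [1], which has no response variable, the relative jump of the density at zero can be estimated without knowing $g$.

## 3. Estimation under arbitrary errors

### 3.1. Construction of estimator

We look for a pair that makes the empirical version of (2.3) small. Let
$$
\hat F_0(y):=\frac1n\sum_{i=1}^n\mathbf 1\{Y_i\le y\},\qquad \hat F_1(y):=\frac1n\sum_{i=1}^nZ_i\mathbf 1\{Y_i\le y\},
$$
and let $\hat T_{\bar f,\bar u}$ be given by (2.3) with $\hat F_j$ in place of $F_j$.

**Weight function.** For $n\ge3$ put $\lambda_n:=(\ln n)^2/n$ and
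$$
\hat\sigma(t):=\Big[\frac{\hat F_0(t)+\lambda_n}{n}\Big]^{1/2},\qquad
b(t):=\begin{cases}t^{\beta+1}\ln(e/t),&t\le1,\\ 1,&t>1.\end{cases}
$$
These measure the stochastic error and the approximation error at scale $t$. With $\Psi(s,b):=s\,(1+|\ln(s/b)|)$, define
$$
\hat w(y):=\sup\big\{\Psi(\hat\sigma(t),b(t)):\ n^{-1}\le t\le y\vee n^{-1}\big\}. \tag{3.1}
$$
The logarithm in $\Psi$ allows us to control all scales at once. It vanishes where the two errors balance, so it costs nothing in the rate.

**Estimator.** Let
$$
J_n(\bar f,\bar u):=\sup_{y>0}\frac{|\hat T_{\bar f,\bar u}(y)|}{\hat w(y)} .
$$
Choose $(\hat f,\hat u)\in\mathscr P$ with $J_n(\hat f,\hat u)\le\inf_{\mathscr P}J_n+1$, and set
$$
\hat\theta_n:=\frac{\hat u(0)}{\hat f(0)},\qquad \mathcal I_t:=\big\{\bar\theta:\ (\bar f,\bar u)\in\mathscr P,\ J_n(\bar f,\bar u)<t\big\},\quad t>0. \tag{3.2}
$$
The criterion $J_n$ is convex, so $\mathcal I_t$ is an interval, possibly empty. It is also continuous in $\mathbb L_1\times\mathbb L_1$. A measurable choice of $(\hat f,\hat u)$ is therefore the first admissible element of a fixed countable dense subset of $\mathscr P$. The construction uses only $A$, $\beta$ and $a$.

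### 3.2. Convergence analysis

**Theorem 2.** *(i) For every distribution $G$ on $(0,\infty)$ there are $c>0$ and $C<\infty$ such that*
$$
\mathcal R_n[\hat\theta_n;\{G\}]\le Cn^{-c},\qquad n\ge3 .
$$
*(ii) There is a constant $C$, depending only on $A,\beta,a$, such that $\mathbb P(\theta\notin\mathcal I_t)\le C(t^{-2}+n^{-2})$ for every model in $\Sigma$ and every $G$.*

Theorem 2 imposes no condition on $G$. It applies even when the characteristic function of $\ln\eta$ has compact support. The exponent $c$ depends on $G$, and we have not optimized it in this generality.

## 4. Optimal rates of convergence

### 4.1. Bounds on the risk

The concentration of the errors near zero will be measured by
$$
I_G(y):=\mathbb E\big[\eta^{-1}\mathbf 1\{\eta\ge y\}\big],\qquad N_G(y):=\int_0^yI_G(t)\,dt=\mathbb E\min(1,y/\eta).
$$
Let $p\in[0,1)$, $q\ge0$ and $B\ge1$. Denote by $\mathscr G(p,q,B)$ the set of distributions that satisfy the following assumption.

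**[G1]** $\ \mathbb E\eta^{\beta+2}\le B$, and $N_G(y)\le By^{1-p}\ln^q(e/y)$ for $0<y\le1$.

**Theorem 3.** *Let $\phi_n$ be given by (1.2). For all $p,q,B$ and $n\ge3$,*
$$
\mathcal R_n[\hat\theta_n;\mathscr G(p,q,B)]\le C\phi_n .
$$
*On the same class the expected length of $\mathcal I_t$ is at most $C(1+t)\phi_n$. Here $C$ depends only on $A,\beta,a,p,q,B$.*

The lower bound is local. It holds around any distribution $G_0$, of a variable $\eta_0$, with the following property.

**[G2]** $\ \mathbb E\eta_0^{\beta+2}<\infty$, and $I_{G_0}(y)\asymp y^{-p}\ln^q(e/y)$ as $y\to0$.

By integration, [G2] implies [G1] for some $B$.

**Example 1.** Uniform errors on $(0,1)$, exponential errors and half-normal errors satisfy [G2] with $p=0$, $q=1$. For them $\phi_n=n^{-\beta/(2\beta+1)}(\ln n)^{(\beta+1)/(2\beta+1)}$.

**Example 2.** Beta and Gamma densities that behave like $t^{\nu-1}$ at zero, $\nu<1$, satisfy [G2] with $p=1-\nu$, $q=0$. Any distribution with finite $\mathbb E\eta^{-1}$ and $\mathbb E\eta^{\beta+2}$, including a discrete one, satisfies it with $p=q=0$.

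**Example 3.** A density on $(0,1)$ proportional to $t^{-p}\ln^{q}(e/t)$ with $p>0$, or to $\ln^{q-1}(e/t)$ with $p=0<q$, satisfies [G2]. Hence all pairs $(p,q)$ occur. Our $q$ corresponds to $q+\varkappa$ in [1].

For $s\ge1$ and $\varepsilon>0$ let $\mathscr N(G_0,s,\varepsilon)$ be the set of distributions of products $\eta_0\zeta$, where $\zeta\in(0,1]$ is independent of $\eta_0$ and
$$
\mathbb P(\zeta\ne1)\le\varepsilon,\qquad \mathbb E\zeta^{-s}\le1+\varepsilon .
$$

**Theorem 4.** *Let $A\ge2^{\beta+2}$ and $a\le\frac12$, and let $G_0$ satisfy [G2]. Then for every $s\in[1,\beta+1)$ and every $\varepsilon>0$,*
$$
\liminf_{n\to\infty}\ \phi_n^{-1}\,\mathcal R_n^*[\mathscr N(G_0,s,\varepsilon)]>0 .
$$

**Remark 2.** Every $G\in\mathscr N(G_0,s,\varepsilon)$ satisfies $N_G\le(1+\varepsilon)N_{G_0}$ and $\mathbb E\eta^{\beta+2}\le\mathbb E\eta_0^{\beta+2}$. Therefore, for $A,a$ as in Theorem 4 and all sufficiently large $B$,
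$$
\mathcal R_n^*[\mathscr G(p,q,B)]\asymp\mathcal R_n^*[\mathscr N(G_0,s,\varepsilon)]\asymp\phi_n .
$$
The estimator $\hat\theta_n$ is rate-optimal on all these classes simultaneously.

### 4.2. Relation to the problem with known errors

**Theorem 5.** *Let $A\ge2^{\beta+2}$ and $a\le\frac12$.*

*(i) If $G_0$ satisfies [G2], then $\mathcal R_n^*[\{G_0\}]\asymp\psi_n$.*

*(ii) Let $\mathscr G_s:=\{G:\ \mathbb E\eta^{\beta+2}\le B,\ \mathbb E\eta^{-s}\le B\}$ with $B>1$. Then*
$$
\mathcal R_n^*[\mathscr G_s]\asymp
\begin{cases}
n^{-\frac{\beta}{2\beta+1}}(\ln n)^{\frac1{2\beta+1}},&1\le s<\beta+1,\\[1mm]
n^{-\frac{\beta}{2\beta+1}},&s\ge\beta+1 .
\end{cases}
$$

Part (i) is the regression counterpart of the results at zero in [1] and serves as a benchmark. Together with Remark 2, it shows that ignorance of $G$ multiplies the risk by a factor of exact order $(\ln n)^{(1+p)/(2\beta+1+p)}$.

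This factor has the following origin. The convolution of two remainders of size $x^\beta$ can be of size $x^\beta\ln(1/x)$, as in Lemma 1. Complementary polynomials make the contributions of all intermediate scales add up at one scale and cancel at all the others.

## 5. Proofs of main results

Below, $c$ and $C$ are positive constants that may change from line to line. They depend neither on $n$ nor on the model in $\Sigma$.

Two identities will be used repeatedly. If $K$ satisfies (2.2), then by Lemma 1
$$
\alpha_0=\frac1h\int_0^\infty d(x)K(x/h)\,dx-\frac1h\int_0^\infty r(x)K(x/h)\,dx,\qquad h>0, \tag{5.1}
$$
and $|\bar\theta-\theta|\le a^{-2}|\alpha_0|$. If $L(y)=-\int_y^\infty L'$ with $L'\in\mathbb L_1$, then by (2.4) and Fubini's theorem
$$
\int_0^\infty d(x)\,\mathbb EL(x\eta/h)\,dx=-\int_0^\infty L'(y)\,T_{\bar f,\bar u}(hy)\,dy . \tag{5.2}
$$

### 5.1. Proof of Theorem 1

$1^0$. The function $M(i\omega)$ is continuous and $M(0)=1$, so it has no zeros on some interval $[-2\omega_0,2\omega_0]$. Let $\chi$ be a smooth function supported in this interval, with $0\le\chi\le1$ and $\chi=1$ on $[-\omega_0,\omega_0]$.

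We use Wiener's division lemma [12]: if two functions are Fourier transforms of integrable functions, the first has compact support, and the second has no zeros on that support, then their quotient is also such a transform. On a compact set, $M(i\cdot)$ agrees with the Fourier transform of an integrable function. Hence there is $j\in\mathbb L_1(dt/t)$ with $\widetilde j(i\omega)=\chi(\omega)/M(i\omega)$.

$2^0$. Put $\tau:=\min(1,\omega_0^2/4)$. For $R>0$ define $K$ by
$$
\widetilde K(z):=\Pi(z)\exp\Big\{z^2-1+\frac R{z+\tau}-\frac R{1+\tau}\Big\},\qquad\operatorname{Re}z>-\tau .
$$
The factor involving $R$ is a quenching function, as in Carleman's method of analytic continuation. The kernel $K$ satisfies (2.2).

Let $L:=K\star j$. By (2.1) on the lines $\operatorname{Re}z=\pm\tau/2$, we have $L(\infty)=0$ and $\|L'\|_1\le C\|K'\|_1\le Ce^{2R/\tau}$. Moreover,
$$
K(x)-\mathbb EL(x\eta)=\frac1{2\pi}\int_{-\infty}^\infty x^{-i\omega}\widetilde K(i\omega)\,[1-\chi(\omega)]\,d\omega .
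$$
For $|\omega|\ge\omega_0$ we have $\operatorname{Re}(i\omega+\tau)^{-1}\le\frac14$, whereas $(1+\tau)^{-1}\ge\frac12$. The last display is therefore at most $Ce^{-R/4}$ in absolute value. By (5.2),
$$
\Big|\int_0^\infty d(x)K(x)\,dx\Big|\le Ce^{-R/4}+Ce^{2R/\tau}\|T_{\bar f,\bar u}\|_\infty .
$$

$3^0$. Fix $\beta_1\in(\ell,\beta)$. On the line $\operatorname{Re}z=1+\beta_1$ we have $\operatorname{Re}(z+\tau)^{-1}\le(1+\beta_1+\tau)^{-1}$. Hence (2.1) gives $|K(x)|\le Ce^{-cR}x^{-1-\beta_1}$. By Lemma 1, $\int|r(x)|x^{-1-\beta_1}dx\le C$. Now (5.1) with $h=1$ yields
$$
|\bar\theta-\theta|\le Ce^{-cR}+Ce^{2R/\tau}\|T_{\bar f,\bar u}\|_\infty\qquad\text{for all }R>0 .
$$
Optimizing over $R$ proves the inequality.

If $(\bar f,\bar u)$ comes from a second model with the same distribution of $(Y,Z)$, then (2.4), applied in that model, gives $T_{\bar f,\bar u}\equiv0$. Thus $\bar\theta=\theta$. ∎

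### 5.2. Proof of Theorem 2

Let $\sigma(t):=[(N_G(t)+\lambda_n)/n]^{1/2}$, and define $w$ by (3.1) with $\sigma$ in place of $\hat\sigma$.

**Lemma 2.** *There are an event $\Omega$ with $\mathbb P(\Omega^c)\le Cn^{-2}$ and a random variable $\xi\ge0$ with $\mathbb E\xi^2\le C$ such that, on $\Omega$, we have $J_n(f,u)\le C\xi$ and*
$$
|T_{\bar f,\bar u}(y)|\le C\,[J_n(\bar f,\bar u)+\xi]\,w(y)\qquad\text{for all }y>0,\ (\bar f,\bar u)\in\mathscr P .
$$
*The constant $C$ depends only on $A,\beta,a$.*

Part (ii) follows from the first inequality and Markov's inequality.

For part (i), note that $n^{-1}\le\sigma\le(2/n)^{1/2}$, and that $n^{-\beta-1}\le b(t)\le1$ for $t\ge1/n$. Thus $w\le Cn^{-1/2}\ln n$. On $\Omega$ we have $J_n(\hat f,\hat u)\le1+C\xi$, so Lemma 2 and Theorem 1 give
$$
|\hat\theta_n-\theta|\le C\big[(1+\xi)\,n^{-1/2}\ln n\big]^\delta .
$$
On $\Omega^c$ we use $|\hat\theta_n-\theta|\le2$. ∎

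### 5.3. Proof of Theorem 3

$1^0$. Put $\gamma:=(1-p)/8$. We need a kernel whose Mellin transform can be divided by $M$, with bounds that are uniform over the class. It enters only the analysis, so it may depend on $G$.

**Lemma 3.** *Let $G\in\mathscr G(p,q,B)$. There is a function $E$ with $E(1)=1$ such that:*

- *$E$ is analytic and $|E(z)|\le Ce^{-|\operatorname{Im}z|}$ on the strip $-\frac14\le\operatorname{Re}z\le\beta+\frac98$;*
- *$E/M$ is analytic and $|E(z)/M(z)|\le Ce^{-|\operatorname{Im}z|}$ on the strip $-\frac14\le\operatorname{Re}z\le5\gamma$.*

*The constant $C$ depends only on $\beta,p,q,B$.*

Define $K$ and $L$ by $\widetilde K=\Pi E$ and $\widetilde L=\Pi E/M$. Then $K$ satisfies (2.2). Inversion along $\operatorname{Re}z=0$ shows that $\mathbb EL(x\eta)=K(x)$. By (2.1),
$$
|K(x)|\le C\min(x^{1/4},x^{-\beta-9/8}),\qquad |L(y)|+|yL'(y)|\le C\min(y^{1/4},y^{-5\gamma}). \tag{5.3}
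$$

$2^0$. Lemma 1 gives $|r(x)|\le Cx^\beta(1+|\ln x|)+|d(x)|\mathbf 1\{x>1\}$. Hence, for $h\le1$,
$$
\frac1h\int_0^\infty|r(x)K(x/h)|\,dx\le Ch^\beta\ln(e/h)+Ch^{\beta+1/8}\le C\,\frac{b(h)}h .
$$
By (5.1), (5.2) and Lemma 2, on $\Omega$ every pair in $\mathscr P$ satisfies
$$
|\bar\theta-\theta|\le C\,\frac{b(h)}h+\frac{C\,[J_n(\bar f,\bar u)+\xi]}h\int_0^\infty|L'(y)|\,w(hy)\,dy . \tag{5.4}
$$

$3^0$. It suffices to consider large $n$. Take
$$
h:=\big[n^{-1}(\ln n)^{q-2}\big]^{1/(2\beta+1+p)}\in[n^{-1},1],
$$
and let $\sigma_1(t):=[t^{1-p}\ln^q(e/t)/n]^{1/2}$ for $t\le 1$. Then $\sigma_1(h)\asymp b(h)$ and $b(h)/h\asymp\phi_n$. We claim that
$$
w(hy)\le C\,b(h)\max(1,y^{9\gamma/2}),\qquad y>0. \tag{5.5}
$$

Let $t\in[n^{-1},1]$. By [G1], $\sigma(t)\le C\max\{\sigma_1(t),n^{-1}\ln n\}$. The function $\Psi(s,b)$ is nondecreasing in $s$, and it changes by a bounded factor when $s$ does. Therefore
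$$
\Psi(\sigma(t),b(t))\le C\,\Psi(\sigma_1(t),b(t))+Cn^{-1}\ln^2n .
$$
The last term is $O(b(h))$, because $b(h)\ge cn^{-1}(nh)^{1/2}$ and $nh$ grows polynomially.

For the first term write $t=hv$. The ratio $\ln(e/t)/\ln(e/h)$ and its reciprocal are at most $1+|\ln v|$. Hence
$$
\sigma_1(t)\le C\,b(h)\,v^{4\gamma}(1+|\ln v|)^{q/2},\qquad \Big|\ln\frac{\sigma_1(t)}{b(t)}\Big|\le C(1+|\ln v|).
$$
It follows that $\Psi(\sigma(t),b(t))\le Cb(h)\max(1,v^{9\gamma/2})$.

For $t>1$ we have $\Psi(\sigma(t),1)\le C\Psi(\sigma_1(1),1)$, so the same bound holds. Taking the supremum over $t$ in the definition of $w$ proves (5.5).

$4^0$. Since $9\gamma/2<5\gamma$, (5.3) and (5.5) show that the integral in (5.4) is at most $Cb(h)$. Thus, on $\Omega$,
$$
|\bar\theta-\theta|\le C\,[1+J_n(\bar f,\bar u)+\xi]\,\phi_n\qquad\text{for all }(\bar f,\bar u)\in\mathscr P .
$$
Both assertions follow from Lemma 2, since $J_n(\hat f,\hat u)\le1+C\xi$ on $\Omega$ and $|\bar\theta-\theta|\le2$ always. ∎

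### 5.4. Proof of Theorem 4

We construct two models in which $Y$ has exactly the same distribution. A factor that belongs to the covariate in one model is part of the error in the other.

$1^0$. *Complementary polynomials.* Let $D\ge1$ be an integer, and choose $j\ge0$ with $2^{j+1}\le D+1<2^{j+2}$. Starting from $P=Q=1$, apply the map
$$
(P,Q)\mapsto(P+t^{l}Q,\ P-t^{l}Q)
$$
successively with $l=1,2,4,\dots,2^{j-1}$, and once more with $l=D-2^j+1$.

At each step $l$ exceeds the current degree, and $P(t)P(1/t)+Q(t)Q(1/t)$ is doubled. The final polynomials have degree $D$, coefficients in $\{0,\pm1\}$ and constant term $1$. With $P^*(t):=t^DP(1/t)$, and likewise $Q^*$, they satisfy $PP^*+QQ^*=Nt^D$, where $N:=2^{j+2}\in(D,2D+2]$.

Let $\varsigma:=Q^*(0)\in\{\pm1\}$, and put
$$
P_0:=P,\qquad Q_0:=-\varsigma Q,\qquad P_1:=\varsigma Q^*,\qquad Q_1:=P^* .
$$
Then $P_0(0)=P_1(0)=1$ and
$$
Q_1P_0-Q_0P_1=Nt^D. \tag{5.6}
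$$

$2^0$. *The covariate and the response.* Let $f_*$ be a smooth nonincreasing density that is constant on $[0,\frac12]$ and vanishes on $[1,\infty)$. Then $1\le f_*(0)\le2$. Let $\rho>0$ satisfy $t_0:=\rho^\beta\le\frac14$, and put $t_1:=\rho^{\beta+1}$. Define the operator
$$
(Vv)(x):=\rho^\beta v(x/\rho).
$$
It multiplies $v(0)$ by $t_0$ and $\int v$ by $t_1$. For $i=0,1$ set
$$
f_i:=\frac{P_i(V)f_*}{P_i(t_1)},\qquad u_i:=\frac{Q_i(V)f_*}{4P_i(t_1)} .
$$
Since $0\le V^kf_*\le4^{-k}f_*$, we have
$$
\tfrac23f_*\le P_i(V)f_*\le\tfrac43f_*,\qquad |Q_i(V)f_*|\le\tfrac43f_*,\qquad P_i(t_0),\,P_i(t_1)\in[\tfrac23,\tfrac43].
$$
Hence $f_i$ is a density, $\frac12f_*\le f_i\le2f_*$, and $|u_i|\le\frac12f_i$. Furthermore,
$$
\sum_{k\ge0}|V^kf_*(x)-V^kf_*(0)|\le2\sum_{k:\,\rho^k<2x}\rho^{k\beta}\le\tfrac83(2x)^\beta .
$$
Therefore $(f_i,u_i)\in\mathscr P$. In model $i$, let $X$ have density $f_i$, and let $Z=\pm1$ have conditional mean $u_i/f_i$. By (5.6), with $h:=\rho^D$,
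$$
\theta_1-\theta_0=\frac{Nt_0^D}{4P_0(t_0)P_1(t_0)}\ge cDh^\beta . \tag{5.7}
$$

$3^0$. *The errors.* Let $S(t):=\sum_{k\ge0}(3t)^k$. The $k$-th coefficient $c_{i,k}$ of $SP_{1-i}$ is at least $3^k-(3^k-1)/2>0$. We can thus define $\zeta_i$ by
$$
\mathbb P(\zeta_i=\rho^k):=\frac{c_{i,k}\,t_1^k}{(SP_{1-i})(t_1)},\qquad k\ge0 .
$$
In model $i$ let $\eta=\eta_0\zeta_i$. Since $s<\beta+1$, both
$$
\mathbb P(\zeta_i=1)=\frac1{(SP_{1-i})(t_1)}\qquad\text{and}\qquad \mathbb E\zeta_i^{-s}=\frac{(SP_{1-i})(\rho^{\beta+1-s})}{(SP_{1-i})(t_1)}
$$
tend to $1$ as $\rho\to0$, uniformly in $D$. Fix $\rho$, independently of $D$, so small that both error distributions belong to $\mathscr N(G_0,s,\varepsilon)$.

$4^0$. *The observations.* Let $k_*(y):=\mathbb E[\eta_0^{-1}f_*(y/\eta_0)]$. This is a nonincreasing probability density with finite mean.

Multiplication by $\zeta_i$ acts on densities as the operator $(SP_{1-i})(V)/(SP_{1-i})(t_1)$, and multiplication by $\eta_0$ commutes with $V$. Put $c_*:=1/(SP_0P_1)(t_1)\le\frac94$. In both models, $Y$ has the density
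$$
f_Y=c_*\,(SP_0P_1)(V)\,k_*\ \ge\ \tfrac12\,\mathbb P(\zeta_0=1)\,k_*\ \ge\ c\,k_* .
$$
In model $i$, the density of $(Y,Z)$ at $(y,\pm1)$ is $\frac12[f_Y(y)\pm\mu_i(y)]$, where
$$
\mu_i=\tfrac14c_*\,(SQ_iP_{1-i})(V)\,k_*,\qquad|\mu_i|\le\tfrac12f_Y .
$$
Monotonicity of $k_*$ gives $S(V)k_*\le4k_*$. By (5.6),
$$
0\le\mu_1-\mu_0=\tfrac14c_*N\,V^DS(V)k_*\le CDh^\beta k_*(\cdot/h).
$$
The $\chi^2$-divergence for one observation is therefore bounded as follows, with $0/0:=0$:
$$
\chi^2\le2\int_0^\infty\frac{(\mu_1-\mu_0)^2}{f_Y}\,dy\le CD^2h^{2\beta+1}\int_0^\infty\frac{k_*^2(t)}{k_*(ht)}\,dt . \tag{5.8}
$$

$5^0$. We show that for small $h$
$$
\int_0^\infty\frac{k_*^2(t)}{k_*(ht)}\,dt\le Ch^p\ln^{-q}(e/h). \tag{5.9}
$$
We have $I_{G_0}(2y)\le k_*(y)\le2I_{G_0}(y)$. By [G2], $k_*(y)\asymp y^{-p}\ln^q(e/y)$ on some interval $(0,y_0]$ with $y_0\le1$.

For $t\le y_0/h$ this gives $k_*(h)/k_*(ht)\le Ct^p(1+|\ln t|)^q$. Also, $k_*(t)\le Ct^{-p}\ln^q(e/t)$ for $t\le1$, and $k_*(t)\le1/t$ for all $t$. Since $p<1$,
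$$
\int_0^{y_0/h}\frac{k_*^2(t)}{k_*(ht)}\,dt\le\frac C{k_*(h)}\int_0^\infty k_*^2(t)\,t^p(1+|\ln t|)^q\,dt\le\frac C{k_*(h)} .
$$
For $t>y_0/h$ we use $k_*(t)\le k_*(ht)$. By Markov's inequality, this range contributes at most $\int_{y_0/h}^\infty k_*\le Ch$. This proves (5.9).

$6^0$. Choose $D$ such that
$$
\rho^D\le\big[n^{-1}(\ln n)^{q-2}\big]^{1/(2\beta+1+p)}<\rho^{D-1}.
$$
Then $D\asymp\ln n$. By (5.8) and (5.9), $n\chi^2\le C$. By (5.7), $\theta_1-\theta_0\ge c\phi_n$.

The Kullback–Leibler divergence between the distributions of the two samples is at most $C$. Every test between them thus has maximal error probability at least $\frac14e^{-C}$ [14, Theorem 2.2]. Consequently every estimator has risk at least $c\phi_n$ in one of the two models. ∎

### 5.5. Proof of Theorem 5

$1^0$. *Upper bound in (i).* Define $K$ and $L$ as in Section 5.3, with $\Pi$ replaced by $\prod_{k=1}^\ell\frac{k+1-z}k$, and take real parts. Then (5.3) holds, $\int K=1$, and $\int x^kK(x)\,dx=0$ for $1\le k\le\ell$. Following [1], put
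$$
\check f:=\frac1{nh}\sum_{i=1}^nL(Y_i/h),\qquad\check u:=\frac1{nh}\sum_{i=1}^nZ_iL(Y_i/h). \tag{5.10}
$$
By Definition 1 and (5.3), their means are $f(0)+O(h^\beta)$ and $u(0)+O(h^\beta)$.

For $t\ge1$ we have $F_0(ht)\le CN_{G_0}(ht)\le C(ht)^{8\gamma}\ln^q(e/h)$; see (6.1) below. Hence
$$
\mathbb EL^2(Y/h)\le C\int_1^\infty F_0(ht)\,t^{-10\gamma-1}dt\le Ch^{1-p}\ln^q(e/h).
$$
Both variances are therefore at most $Cn^{-1}h^{-1-p}\ln^q(e/h)$. With $h^\beta=\psi_n$, the estimator $\check u/\max(\check f,a)$ has risk $O(\psi_n)$.

$2^0$. *Lower bound in (i).* Take $f=f_*$ and $Z=\pm1$, with $u=0$ in one model and $u=\frac12h^\beta f_*(\cdot/h)$ in the other. By (5.9), $\chi^2\le Ch^{2\beta+1+p}\ln^{-q}(e/h)$. With $h^\beta=\psi_n$ we conclude as in Section 5.4.

$3^0$. *Part (ii).* Since $N_G(y)\le y\,\mathbb E\eta^{-1}$, we have $\mathscr G_s\subset\mathscr G(0,0,B)$. For $s<\beta+1$ the claim follows from Theorem 3 and from Theorem 4 with $\eta_0\equiv1$ and $\varepsilon=B-1$. For $s\ge\beta+1$ the lower bound is part (i) with $\eta_0\equiv1$.

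For the remaining upper bound use (5.10) with a bounded function $L$ supported in $[0,1]$ such that $\int L=1$ and $\int x^kL(x)\,dx=0$ for $1\le k\le\ell$. For $v\in\{f,u\}$,
$$
\Big|\frac1h\int_0^\infty v(x)L(x\eta/h)\,dx-\frac{v(0)}\eta\Big|\le Ch^\beta\eta^{-\beta-1}.
$$
For $\eta\ge h$ this follows from Definition 1. For $\eta<h$ both terms on the left are $O(1/\eta)$, which suffices.

Thus $\check f$ and $\check u$ estimate $f(0)\mathbb E\eta^{-1}$ and $u(0)\mathbb E\eta^{-1}$ with bias $O(h^\beta)$. Their variances are $O(1/(nh))$, because $F_0(h)\le Ch$. Since $f(0)\mathbb E\eta^{-1}\ge a/B$, the estimator $\check u/\max(\check f,a/B)$ with $h=n^{-1/(2\beta+1)}$ attains the stated rate. ∎

## 6. Proofs of auxiliary results

### 6.1. Proof of Lemma 1

Let $v,w\in\mathscr H(A,\beta)$, and put $e_k(x):=x^k\mathbf 1\{x\le1\}$. Write $v=\sum_{k\le\ell}v_ke_k+v_R$, and similarly for $w$. Then $|v_R(x)|\le Ax^\beta$ on $(0,1]$ and $\int_1^\infty|v_R|\le1$.

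Let $x\le1$. We have $[e_k\star e_k](x)=x^k\ln(1/x)$, and $[e_j\star e_k](x)=(x^k-x^j)/(j-k)$ for $j\ne k$. Next,
$$
[v_R\star e_k](x)=x^k\int_0^\infty v_R(t)\,t^{-k-1}dt-x^k\int_0^xv_R(t)\,t^{-k-1}dt .
$$
The first integral is bounded, and the second term is at most $Ax^\beta/(\beta-k)$ in absolute value. Finally, splitting the range of integration at $t=x$ and $t=1$ gives
$$
|[v_R\star w_R](x)|\le A^2x^\beta\ln(1/x)+2Ax^\beta .
$$
Hence, with bounded coefficients $c_k$,
$$
[v\star w](x)=\sum_{k=0}^\ell\big[v_kw_k\ln(1/x)+c_k\big]x^k+O\big(x^\beta\ln(e/x)\big),\qquad x\le1 .
$$
Apply this to $(\bar u,f)$ and to $(\bar f,u)$, and subtract. We obtain $\alpha_0=\bar u(0)f(0)-\bar f(0)u(0)$, as claimed. The bound for $x>1$ follows from the boundedness of $\alpha_k$ and $\alpha_k'$. ∎

### 6.2. Proof of Lemma 2

$1^0$. By Definition 1, $f$ is bounded on $(0,1]$, and $f\ge a/2$ on an interval $(0,c)$. Thus $\mathbb P(X\le t)\asymp\min(1,t)$, and
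$$
F_0(y)\asymp N_G(y),\qquad y>0, \tag{6.1}
$$
with constants that do not depend on $G$.

For $v\ge1$ we have $\sigma(t)\le\sigma(vt)\le v^{1/2}\sigma(t)$ and $b(t)\le b(vt)\le v^{\beta+1}b(t)$. Comparing each $t$ in the definition of $w(vy)$ with $(t/v)\vee n^{-1}$, we obtain
$$
w(y)\le w(vy)\le Cv^{1/2}(1+\ln v)\,w(y),\qquad v\ge1. \tag{6.2}
$$

$2^0$. Let $\Delta_n:=|\hat F_0-F_0|+|\hat F_1-F_1|$ and $\xi:=\sup_{y>0}\Delta_n(y)/w(y)$. By symmetrization, followed by Doob's inequality for the Rademacher sums arranged in increasing order of the $Y_i$,
$$
\mathbb E\sup_{t\le y}\Delta_n^2(t)\le\frac Cn\,\mathbb E\big[(1+Z^2)\mathbf 1\{Y\le y\}\big]\le\frac{CF_0(y)}n . \tag{6.3}
$$
We bound $\mathbb E\xi^2$ by applying (6.3) on the cells of a partition of $(0,\infty)$ and summing. Let $j_n$ satisfy $2^{-j_n}\in[1/n,2/n)$.

The interval $(0,2^{-j_n}]$ contributes $O(1)$, because $w\ge\sigma(1/n)$.

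For $1\le j\le j_n$, the interval $(2^{-j},2^{-j+1}]$ contributes at most $C(1+|a_j|)^{-2}$, where $a_j:=\ln[\sigma(2^{-j})/b(2^{-j})]$. For $j\ge4$,
$$
a_{j+1}-a_j\ge(\beta+\tfrac12)\ln2-j^{-1}>0.09 .
$$
These contributions therefore have a bounded sum.

Finally, divide $(1,\infty)$ into $O(\ln n)$ intervals on each of which $F_0+\lambda_n$ varies by a factor of at most $2$. For $y>1$ we have $w(y)\ge c\,\sigma(y)\ln n$, so each interval contributes $O(\ln^{-2}n)$. Altogether, $\mathbb E\xi^2\le C$.

$3^0$. The function $F_0$ is continuous. For $1\le k\le\lceil\log_2n\rceil$ choose $y_k$ with $F_0(y_k)=2^{-k}$. Let $\Omega$ be the event that
$$
|\hat F_0(y_k)-F_0(y_k)|\le\tfrac12[F_0(y_k)+\lambda_n]\qquad\text{for all these }k .
$$
By Bernstein's inequality, $\mathbb P(\Omega^c)\le C\ln n\cdot e^{-c\ln^2n}\le Cn^{-2}$. On $\Omega$, monotonicity gives $\hat F_0+\lambda_n\asymp F_0+\lambda_n$ on the whole half-line. By (6.1), $\hat\sigma\asymp\sigma$ and hence $\hat w\asymp w$.

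$4^0$. Let $(\bar f,\bar u)\in\mathscr P$. Using $|\bar u|\le\bar f$, the boundedness of $\bar f$ on $(0,1]$, and (6.2), we get
$$
|\hat T_{\bar f,\bar u}(y)-T_{\bar f,\bar u}(y)|\le\xi\int_0^\infty\bar f(x)\,w(y/x)\,dx\le\xi w(y)\Big[1+C\int_0^1\frac{\ln(e/x)}{\sqrt x}\,dx\Big]\le C\xi w(y).
$$
Both assertions follow, since $T_{f,u}\equiv0$ and $\hat w\asymp w$ on $\Omega$. ∎

### 6.3. Proof of Lemma 3

We use three classical facts about bounded analytic functions [6, Chapter II], transferred to a strip by conformal mapping:

- the logarithm of the modulus is at most the Poisson integral of its boundary values;
- division by Blaschke factors at zeros does not increase the supremum norm;
- a Blaschke product converges if the product of the moduli of its factors is positive at one point.

$1^0$. Let $\nu:=\beta+2$, and consider the strip $\mathcal S:=\{-\nu<\operatorname{Re}z<7\gamma\}$ of width $W:=\nu+7\gamma$. Since $\mathbb P(\eta\le y)\le N_G(y)$, [G1] gives $\mathbb E\eta^{-7\gamma}\le C$. Hence $M$ is analytic in $\mathcal S$, continuous on its closure, and bounded there by some $C_0\ge1$.

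By Jensen's inequality, $M(-1)=\mathbb E\eta\ge(\mathbb E\eta^{-7\gamma})^{-1/(7\gamma)}\ge c$. Thus
$$
U:=\ln(C_0/|M|)\ge0,\qquad U(-1)\le C .
$$

Put $\mu:=\pi/(\beta+\frac{13}8)$, and let $x\in[-\frac14-\gamma,6\gamma]$. The strip $\{-\nu<\operatorname{Re}z<x\}$ has width $W_x\ge\beta+\frac{13}8$. Its Poisson kernel at the point $-1$, evaluated at the boundary point $x+i\omega$, equals
$$
\frac1{2W_x}\,\frac{\sin(\pi(x+1)/W_x)}{\cosh(\pi\omega/W_x)-\cos(\pi(x+1)/W_x)}\ \ge\ ce^{-\mu|\omega|}.
$$
By the first fact and $U\ge0$,
$$
\int_{-\infty}^\infty U(x+i\omega)\,e^{-\mu|\omega|}d\omega\le C,\qquad-\tfrac14-\gamma\le x\le6\gamma . \tag{6.4}
$$

$2^0$. In a strip $\{x_0<\operatorname{Re}z<x_0+W\}$, the Blaschke factor with zero $\zeta$ is
$$
\mathcal B_\zeta(z)=\frac{\sin\frac{\pi}{2W}(z-\zeta)}{\sin\frac\pi{2W}(z+\bar\zeta-2x_0)} .
$$
For $z=x_0+x+i\omega$ and $\zeta=x_0+x'+i\omega'$,
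$$
-\ln|\mathcal B_\zeta(z)|=\frac12\ln\bigg(1+\frac{\sin\frac{\pi x}W\,\sin\frac{\pi x'}W}{\sin^2\frac{\pi(x-x')}{2W}+\sinh^2\frac{\pi(\omega-\omega')}{2W}}\bigg).
$$
This is at least $ce^{-\pi|\omega-\omega'|/W}$ if both points are at distance at least $\gamma$ from the boundary. It is at most $Ce^{-\pi|\omega-\omega'|/W}$ if $|x-x'|\ge\frac14$.

Let $\mathcal Z$ be the set of zeros of $M$ in $\{-\frac14-\gamma\le\operatorname{Re}z\le6\gamma\}$, counted with multiplicity. In the strip $\mathcal S$, the second fact gives $-\sum_{\zeta\in\mathcal Z}\ln|\mathcal B_\zeta(-1)|\le U(-1)$. Hence
$$
\sum_{\zeta\in\mathcal Z}e^{-\pi|\operatorname{Im}\zeta|/W}\le C .
$$

Now consider the shifted strip $\mathcal S':=\{-\frac12<\operatorname{Re}z<W-\frac12\}$, which has the same width. It contains $\mathcal Z$ and the point $1$, and $1-\operatorname{Re}\zeta\ge\frac14$ for $\zeta\in\mathcal Z$. By the upper estimate and the third fact, the Blaschke product $\mathcal B$ for $\mathcal S'$ with zeros $\mathcal Z$ converges. It satisfies $|\mathcal B|\le1$ in $\mathcal S'$ and $|\mathcal B(1)|\ge c$.

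$3^0$. The closed strip $\{-\frac38\le\operatorname{Re}z\le\beta+\frac98\}$ lies in $\mathcal S'$ and has width $\beta+\frac32<\pi/\mu$. If $z_0$ is its real midpoint, then $\operatorname{Re}\cos\mu(z-z_0)\ge c_1e^{\mu|\operatorname{Im}z|}$ on this strip. For $\Lambda>0$ define
$$
E(z):=\frac{\mathcal B(z)}{\mathcal B(1)}\exp\big\{-\Lambda\cos\mu(z-z_0)+\Lambda\cos\mu(1-z_0)\big\}.
$$
Then $E(1)=1$ and $\ln|E(z)|\le C+\Lambda-\Lambda c_1e^{\mu|\operatorname{Im}z|}$. This gives the first assertion.

The function $E/M$ is analytic on $\{-\frac14-\gamma\le\operatorname{Re}z\le6\gamma\}$, because $\mathcal B$ cancels the zeros of $M$ there. Let $-\frac14\le\operatorname{Re}z\le5\gamma$. The subharmonic function $\ln|E/M|\le\ln|E|+U$ is bounded at $z$ by its mean over the disc of radius $\gamma$ centered at $z$. By (6.4), the mean of $U$ over this disc is at most $C_2e^{\mu|\operatorname{Im}z|}$. Therefore
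$$
\ln\Big|\frac{E(z)}{M(z)}\Big|\le C+\Lambda-\big(\Lambda c_1e^{-\mu\gamma}-C_2\big)\,e^{\mu|\operatorname{Im}z|}.
$$
The choice $\Lambda:=(C_2+1)e^{\mu\gamma}/c_1$ gives the second assertion. ∎
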